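# Computing Interventional Distributions in Polynomial Time on Mixed Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary causal model with unrestricted latent variables can be described by an acyclic directed mixed graph (ADMG) on $n$ nodes together with $N$ Möbius parameters. Shpitser, Richardson and Robins showed how to compute identifiable causal effects from these parameters in time $\mathrm{poly}(n)(N+2^b)$, where $b$ is the binary width. We replace $b$ by a width $w\le\min\{b,\,(k+1)\log_2(2N+1)\}$, where $k$ is the ordinary treewidth of the graph. Inference is therefore polynomial on graphs of bounded treewidth, however large their districts. On such graphs $2^b$ can be superpolynomial for every elimination order, even with a single outcome. We also show that on every ADMG one can evaluate a joint probability, or draw an exact interventional sample, in time $\mathrm{poly}(n)N$. Efficient sampling had been posed as an open problem.

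## 1 Introduction

When some common causes are unobserved, a causal effect must first be identified and then evaluated. The first task is solved by the ID algorithm [18], [14]. The second is harder than in a Bayesian network, because the identifying formula may involve tables over whole districts of the graph. These tables can be exponentially larger than the dimension of the model.

Shpitser, Richardson and Robins [15] addressed this with an algorithm, **EID**, that works directly with the $N$ parameters of what is now called the nested Markov model [6], [12]. It removes variables one at a time by latent projection. Their main result (Theorem 3 and Corollary 1 of [15]) bounds its running time by $\mathrm{poly}(n)(N+2^b)$, where $2^b$ is the largest number of parameters recomputed in one step.

Later work has changed the input or added assumptions. Bhattacharyya et al. [3] bound district sizes and in-degrees. Raichev et al. [11] fit latent variables with specified state spaces. Dechter et al. [4] evaluate the empirical plug-in estimate, at a cost governed by the hypertree width of the estimand. For inference from nested Markov parameters, we know of no better general bound than that of [15]. Srinivasan et al. [17, appendix] point out that even sampling has required a table exponential in $n$, and they leave efficient sampling as an open problem.

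We show that every distribution in the model is a margin of a product of signed pairwise factors on the skeleton of its own graph, with at most $2N+1$ states per node. This leads to an algorithm that always meets the bound of [15], and that runs in time $\mathrm{poly}(n)(2N+1)^{k+1}$ when the skeleton has treewidth $k$. We give graphs of bounded treewidth on which it is polynomial, while **EID** needs time $n^{\Omega(\log n)}$ for one outcome and $2^{\Omega(n)}$ for many. We also solve the sampling problem, with no assumption on the graph. Finally, combining our representation with a recent theorem of Gaspers [7] gives subexponential exact inference on all sparse ADMGs of polynomial dimension.

Section 2 reviews the model and the binary width. Section 3 treats evaluation and sampling, and Section 4 derives the pairwise representation. Section 5 presents the algorithm, its complexity, and the examples that separate it from **EID**. Section 6 discusses limitations.

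## 2 Notation and Basic Concepts

An ADMG $\mathcal G$ has a set $V$ of $n$ nodes, directed edges forming no directed cycle, and bidirected edges. Its *skeleton* is the simple undirected graph with the same adjacencies. The *treewidth* of $\mathcal G$ is that of its skeleton, with no moralization. Nodes joined by a bidirected edge are *spouses*.

For $S\subseteq V$, the sets $Pa(S)$ and $Sp(S)$ collect the parents and spouses of members of $S$, and may intersect $S$. The *districts* of $S$, written $\mathcal D(S)$, are the components of $S$ under the bidirected edges inside $S$. A set with exactly one district is *$\leftrightarrow$-connected*. The *head* and *tail* of $S$ are
$$H(S)=S\setminus Pa(S),\qquad T(S)=Pa(S).$$
They partition $S\cup Pa(S)$. We write $S-v$ for $S\setminus\{v\}$.

Each node $v$ carries a variable $x_v\in\{0,1\}$. As in [15], arithmetic operations have unit cost. The notation $O^*(\cdot)$ hides a factor polynomial in $n$, of absolute degree.

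### 2.1 Intrinsic Sets and Recursive Factorization

**Definition 1** *The family $\mathcal I(\mathcal G)$ of* intrinsic *sets is the smallest family that contains $\mathcal D(V)$, and contains $\mathcal D(C-h)$ whenever it contains $C$ and $h\in H(C)$. A set is* admissible *if all its districts are intrinsic. The empty set is admissible.*

This is the usual definition [6, Definition 4.1], with ancestral sets formed by deleting one childless node at a time. It also shows how to list $\mathcal I(\mathcal G)$ in time $O^*(|\mathcal I(\mathcal G)|)$.

**Definition 2** *A distribution $P$* r-factorizes *according to $\mathcal G$ if there are nonnegative functions $f_C(x)$, $C\in\mathcal I(\mathcal G)$, each depending only on $x_{C\cup Pa(C)}$, with the following property. Writing $f_R=\prod_{C\in\mathcal D(R)}f_C$ for admissible $R$, we have $P=f_V$ and*
$$\sum_{x_h}f_C(x)=f_{C-h}(x)\qquad\text{for all }C\in\mathcal I(\mathcal G),\ h\in H(C).\tag{1}$$

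This is the recursive factorization of [15], again stated one node at a time. Observed margins of causal DAG models satisfy it, with $f_C$ the distribution of $x_C$ under an intervention on $Pa(C)\setminus C$ [15, Theorem 2].

The input to our algorithms is the family of Möbius parameters $q_C(x_{T(C)})$ of [15]. These are the conditional probabilities satisfying
$$\mu_C(x_{T(C)}):=f_C(0_{H(C)},x_{T(C)})=q_C(x_{T(C)})\,f_{C\setminus H(C)}(x).\tag{2}$$
The total number of parameters, and the number belonging to sets that contain $v$, are
$$N=\sum_{C\in\mathcal I(\mathcal G)}2^{|T(C)|},\qquad N_v=\sum_{C\in\mathcal I(\mathcal G):\,v\in C}2^{|T(C)|}.$$

**Lemma 1** *(a) If $R$ is admissible and $v\in H(R)$, then $R-v$ is admissible and $\sum_{x_v}f_R=f_{R-v}$.*

*(b) There are at most $N$ $\leftrightarrow$-connected sets. In particular, $n\le N$.*

*Proof:* For (a), apply Definition 1 and (1) to the district of $R$ containing $v$. No other factor of $f_R$ depends on $x_v$.

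For (b), let $S$ be $\leftrightarrow$-connected, and start with the district $C$ of $V$ containing $S$. While some $h\in H(C)$ lies outside $S$, replace $C$ by the district of $C-h$ containing $S$. We reach an intrinsic $C$ with $H(C)\subseteq S\subseteq C$. Each $C$ accounts for at most $2^{|C\setminus H(C)|}\le 2^{|T(C)|}$ sets $S$. □

### 2.2 Causal Effects, Latent Projections, and Binary Width

Let $R$ be admissible, and fix values for $Pa(R)\setminus R$. The intrinsic sets of the induced subgraph $\mathcal G_R$ are intrinsic in $\mathcal G$ and have the same heads. Hence $f_R$ r-factorizes according to $\mathcal G_R$, and its parameters are among the given ones. We call this *restricting to $R$*.

Consider a query $P(y\mid do(a))$ with treatments $A$ and outcomes $Y$. Let $V^*$ be the set of ancestors of $Y$ in $\mathcal G_{V\setminus A}$, including $Y$. The query is identifiable if and only if $V^*$ is admissible, and then [14], [12]
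$$P(y\mid do(a))=\sum_{x_{V^*\setminus Y}}f_{V^*}(x)\Big|_{x_A=a,\;x_Y=y}.\tag{3}$$
As in [15], we begin by restricting to $V^*$, which increases neither $N$ nor the treewidth. When discussing a query we therefore assume that $A=\emptyset$ and that every node is an ancestor of $Y$.

The *latent projection* that removes a node $z$ keeps all edges among the other nodes. It adds $u\to v$ whenever $u\to z\to v$. For distinct $u,v$, it adds $u\leftrightarrow v$ whenever $u\leftarrow z\to v$ or $u\leftrightarrow z\to v$.

Removing the nodes of a set $U$ in turn gives the usual latent projection onto $V\setminus U$ [12]. In it, $u\to v$ records a directed path with interior in $U$, and $u\leftrightarrow v$ records a collider-free path with interior in $U$ and arrowheads at both ends.

**Definition 3 (binary width [15])** *Let $\pi=(z_1,\dots,z_r)$ list distinct nodes of $V\setminus Y$, and let $\mathcal G_i$ be the projection removing $z_1,\dots,z_i$. Let $\mathcal I_i$ consist of the intrinsic sets of $\mathcal G_i$ that contain a $\mathcal G_{i-1}$-child of $z_i$. Put*
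$$b(\pi)=\max_i\ \log_2\sum_{I\in\mathcal I_i}2^{|T_{\mathcal G_i}(I)|},$$
*with $b(\pi)=0$ for the empty list. The binary width $b$ is the minimum of $b(\pi)$ over orderings of all of $V\setminus Y$.*

With order $\pi$, **EID** takes time $O^*(N+2^{b(\pi)})$, and one of its steps computes $2^{b(\pi)}$ parameters.

## 3 Evaluating and Sampling R-factorizing Distributions

By (1), a value of $f_C$ with $x_h=1$ is a difference of two simpler values. This is the step used in the fast Möbius transform [10] and in its generalization **FGMT** [15], whose cost is bounded there by the size of the joint table. We arrange the same subtractions so that every table is indexed by a subset of a tail.

**Lemma 2** *Let $R$ be admissible, let $F\subseteq V$, and let $\xi$ be an assignment to $V\setminus F$. Suppose $f_C(x)$ can be looked up whenever $C\subseteq R$ is intrinsic, $x$ extends $\xi$, and $x$ vanishes on $H(C)\cap F$. Then the values of $f_R$ at all extensions of $\xi$ can be computed in time $O^*(2^{|F|})$.*

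*Proof:* For admissible $S\subseteq R$ and $E\subseteq F$, we define a procedure **table**$(S,E)$. It returns $f_S$ at the $2^{|E|}$ extensions of $\xi$ that vanish on $F\setminus E$. It does so by multiplying, entry by entry, one table for each $C\in\mathcal D(S)$.

If $H(C)\cap E=\emptyset$, the table for $C$ is looked up. Otherwise choose $h\in H(C)\cap E$, and call **table**$(C,E-h)$ and **table**$(C-h,E-h)$. The first call gives the entries with $x_h=0$. By (1), the second minus the first gives those with $x_h=1$.

The work outside recursive calls is at most $p(n)2^{|E|}$ for a fixed polynomial $p$. We show by induction on $|E|$ that the total work is at most
$$p(n)\,2^{|E|}\,(1+|S\cap E|).$$
Each of the two calls for a district $C$ costs at most $p(n)2^{|E|-1}|C\cap E|$. The districts are disjoint, so summing over them proves the bound. Now call **table**$(R,F)$. □

When $\xi=0$, all the lookups are entries of the tables $\mu_C$.

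**Lemma 3** *The tables $\mu_C$ can be computed from the tables $q_C$, and conversely, in time $O^*(N)$.*

*Proof:* Process the intrinsic sets by increasing size. For each $C$, apply Lemma 2 with $R=C\setminus H(C)$, $F=T(C)$ and $\xi=0$. This uses $\mu$ only for smaller sets. Then apply (2). In the converse direction, $q_C$ may be chosen arbitrarily where $f_{C\setminus H(C)}$ vanishes. □

**Theorem 1** *For any ADMG, any admissible set $R$ and any assignment $x^*$, the value $f_R(x^*)$ can be computed in time $O^*(N)$.*

*Proof:* Number the nodes $1,\dots,n$ and write $[j]=\{1,\dots,j\}$. For intrinsic $C$, let $L_j(C)$ be the table of values $f_C(x)$ for those $x$ with
$$x_v=x^*_v\ \text{ for } v>j,\qquad x_v=0\ \text{ for } v\in H(C)\cap[j].$$
This table is indexed by the assignments to $T(C)\cap[j]$. We have $L_n(C)=\mu_C$, and the single entry of $L_0(C)$ is $f_C(x^*)$. So it suffices to compute $L_{j-1}(C)$ from the tables $L_j$ in time $O^*(2^{|T(C)|})$.

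If $j\notin H(C)$ or $x^*_j=0$, every entry of $L_{j-1}(C)$ already occurs in $L_j(C)$. Otherwise, for each required $x$, let $x'$ be $x$ with coordinate $j$ changed to $0$. By (1),
$$f_C(x)=f_{C-j}(x')-f_C(x').$$
The last term is an entry of $L_j(C)$.

To obtain all values of the first term, apply Lemma 2 to $C-j$ with $F=T(C)\cap[j]$. Take $\xi$ equal to $x^*$ above $j$ and to $0$ on $[j]\setminus F$. This covers every $x'$, since coordinates outside $H(C)\cup T(C)$ are irrelevant. Each lookup asks for some $f_{C'}$ at a point that equals $x^*$ above $j$ and vanishes on $H(C')\cap[j]$. That value is an entry of $L_j(C')$. □

**Corollary 1** *For any ADMG and any identifiable query, an exact sample from $P(Y\mid do(a))$ can be drawn using $O^*(N)$ operations and at most $n$ biased coin flips. Hence $P(y\mid do(a))$ can be estimated to additive error $\varepsilon$, with probability at least $1-\delta$, in time $O^*(N\varepsilon^{-2}\log(2/\delta))$.*

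*Proof:* Restrict to $V^*$ and number its nodes topologically. By Lemma 1(a), each $[j]$ is admissible and $f_{[j]}$ is the marginal distribution of $x_{[j]}$. Having drawn $x_{[j-1]}$, draw $x_j$ with probabilities $f_{[j]}(x)/f_{[j-1]}(x)$, computed by Theorem 1. The denominator is positive with probability one. Return $x_Y$. The second claim follows from Hoeffding's inequality. □

## 4 A Local Parameterization of R-factorizing Models

The Möbius formula of [15] partitions subsets of $V$ into recursive heads. Whether a head occurs in such a partition can depend on distant parts of the graph, which obstructs message passing. We change parameters so that the sets in a term interact only along edges.

### 4.1 An Expansion over Admissible Sets

**Theorem 2** *There are real tables $\theta_C(x_{T(C)})$, $C\in\mathcal I(\mathcal G)$, such that for every admissible $R$,*
$$f_R(x)=\sum_{\substack{S\subseteq R\\ S\text{ admissible}}}\ \prod_{v\in R\setminus S}x_v\prod_{C\in\mathcal D(S)}W_C(x),\tag{4}$$
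*where*
$$W_C(x)=\theta_C(x_{T(C)})\prod_{h\in H(C)}(-1)^{x_h}.\tag{5}$$
*They can be computed in time $O^*\big(\sum_C2^{|T(C)|+|C\setminus H(C)|}\big)$, which is $O^*(N^2)$.*

*Proof:* Define $W_C$ by induction on $|C|$, as the function that makes (4) true for $R=C$. That is, $W_C$ is $f_C$ minus the terms with $S\subsetneq C$. It depends only on $x_{C\cup Pa(C)}$. A subset of an admissible $R$ is admissible exactly when its intersection with each district of $R$ is admissible. Multiplying the expansions for these districts therefore gives (4) for $R$.

We show by induction on $|C|$ that $\sum_{x_h}W_C=0$ for every $h\in H(C)$. Sum (4), with $R=C$, over $x_h$. By (1), the left side becomes $f_{C-h}$. On the right there are three kinds of terms.

- If $h\notin S$, then no factor $W_D$ depends on $x_h$, because $h$ has no child in $C$. Since $\sum_{x_h}x_h=1$, these terms together give the expansion (4) of $f_{C-h}$.
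- If $h\in S\subsetneq C$, the only factor depending on $x_h$ is $W_D$ for the district $D$ of $S$ containing $h$. As $h\in H(D)$, the term sums to zero by induction.
- The term $S=C$ gives $\sum_{x_h}W_C$.

Comparing the two sides proves the claim. Thus $W_C$ changes sign whenever a head variable is flipped, which is (5).

To compute $\theta_C$, set $x_{H(C)}=0$ in (4) with $R=C$. The left side is $\mu_C$, and only terms with $H(C)\subseteq S$ survive. There are at most $2^{|C\setminus H(C)|}$ of these for each tail assignment. The term $S=C$ is $\theta_C$, and the others involve only smaller sets. □

For example, the graph with edges $1\to2$ and $1\leftrightarrow2$ has intrinsic sets $\{1\}$ and $\{1,2\}$, and (4) reads
$$P(x_1,x_2)=x_1x_2+x_2(-1)^{x_1}\theta_1+(-1)^{x_2}\theta_{12}(x_1).$$
For graphs without directed edges, $\theta=q$ and (4) is the parameterization of Drton and Richardson [5]. In general, (4) has the form of the partition function of a polymer system [8], with the intrinsic sets as polymers.

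### 4.2 A Pairwise Factorization on the Skeleton

We now let each node record the district of $S$ that contains it. Auxiliary variables are used in a related way for cumulative distribution networks [16], which assume a product form for the distribution function.

**Definition 4** *A* label *for $v$ is either the symbol $*$, or a triple $(C,t,s)$ with $v\in C\in\mathcal I(\mathcal G)$, $t\in\{0,1\}^{T(C)}$ and $s\in\{0,1\}$. The* value *of $*$ is $1$, and the value of $(C,t,s)$ is $s$. A labeling $(\ell_v)_{v\in V}$ is* consistent *if the following hold whenever $\ell_v=(C,t,s)$:*

*(i) for each parent $u$ of $v$, the value of $\ell_u$ is $t_u$;*

*(ii) for each spouse $u$ of $v$, the label $\ell_u$ has the form $(C,t,s')$ if $u\in C$, and equals $*$ if $u\notin C$.*

Node $v$ has $2N_v+1$ labels, and each condition involves only the two ends of one edge.

Fix a representative node in each intrinsic set. Put $\phi_v(*)=1$. Let $\phi_v(C,t,s)$ be the product of a factor $(-1)^s$, present if $v\in H(C)$, and a factor $\theta_C(t)$, present if $v$ represents $C$.

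**Theorem 3** *For every $x$, the probability $P(x)$ is the sum of $\prod_v\phi_v(\ell_v)$ over the consistent labelings with values $x$.*

*Proof:* Given such a labeling, let $S=\{v:\ell_v\ne*\}$. Then $x=1$ outside $S$. Suppose $\ell_v=(C,t,s)$. Since $C$ is $\leftrightarrow$-connected, (ii) forces every node of $C$ to carry the pair $(C,t)$. It then forces every node of $Sp(C)\setminus C$ to carry $*$. So $C$ is a district of $S$, and $S$ is admissible. Every node of $T(C)$ has a child in $C$, so (i) gives $t=x_{T(C)}$.

Conversely, let $S$ be admissible with $x=1$ outside $S$. Assigning $(C,x_{T(C)},x_v)$ to each $v\in C\in\mathcal D(S)$, and $*$ to the other nodes, gives a consistent labeling. The two maps are inverse to each other, and the weight of the labeling is the term of $S$ in (4) with $R=V$. All other terms of (4) vanish. □

## 5 An Algorithm for Computing Interventional Probabilities

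Our algorithm has two stages. The first removes a chosen list of nodes by latent projection, as **EID** does. The second sums out all remaining nodes by message passing on labels. Either stage may have no nodes to remove.

Let $\mathcal M(\mathcal G)$ be the undirected graph on $V$ formed by the bidirected edges and by the directed edges $u\to v$ with $u\notin Y$. Call a component of $\mathcal M(\mathcal G)$ *active* if it contains a node outside $Y$.

A *plan* is a pair $(\pi,\mathcal T)$. Here $\pi$ lists distinct nodes of $V\setminus Y$, and we write $\mathcal G_\pi$ for the projection removing them. The second entry $\mathcal T$ is a tree decomposition, with at most $n$ bags, of the union of the active components of $\mathcal M(\mathcal G_\pi)$.

---

function **TID**$(y,a,q,\mathcal G,\pi,\mathcal T)$

INPUT: assignments $y,a$, parameters $q$ for an ADMG $\mathcal G$, and a plan $(\pi,\mathcal T)$ for $\mathcal G_{V^*}$.

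OUTPUT: $P(y\mid do(a))$, or **FAIL**.

1. If $V^*$ is not admissible, return **FAIL**. Otherwise restrict to $V^*$ with $x_A=a$, and compute $\mu$ from $q$.
2. For each $z$ in $\pi$, replace $\mathcal G$ by the projection removing $z$, and update $\mu$ by Lemma 5.
3. For each inactive component $R$ of $\mathcal M(\mathcal G)$, compute $p_R=f_R(y)$ by Theorem 1.
4. For each active component $R$, restrict to $R$ using the values $y$, and compute $\theta$. By message passing on $\mathcal T$, compute the total weight $p_R$ of the consistent labelings of $R$ whose values agree with $y$.
5. Return $\prod_Rp_R$.

Figure 1: Computing a causal effect by projection followed by message passing.

---

### 5.1 Soundness

The projection step is that of [15]. We include a proof, in a form that needs no division.

Let $\mathcal G'$ be the projection removing $z$. For $S\subseteq V-z$, put $\hat S=S\cup\{z\}$ if $z$ has a child in $S$, and $\hat S=S$ otherwise. When $\hat S$ is admissible in $\mathcal G$, define
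$$f'_S=\sum_{x_{\hat S\setminus S}}f_{\hat S}.$$

**Lemma 4** *For every $I\in\mathcal I(\mathcal G')$, the set $\hat I$ is admissible in $\mathcal G$. The margin $\sum_{x_z}P$ r-factorizes according to $\mathcal G'$, with the functions $f'_I$.*

*Proof:* First, let $I_1,\dots,I_r$ be the districts of a set $S$ in $\mathcal G'$. If $z$ has children in $S$, they are pairwise spouses in $\mathcal G'$, and so lie in a single $I_j$. That district also contains every $\mathcal G$-spouse of $z$ in $S$. So in all cases the sets $\hat I_j$ partition $\hat S$, and no bidirected edge of $\mathcal G$ joins two of them. Hence $\hat S$ is admissible if and only if every $\hat I_j$ is. In that case $f'_S=\prod_jf'_{I_j}$, since $f_{\hat I_j}$ can depend on $x_z$ only if $z\in\hat I_j$.

Second, suppose $\hat S$ is admissible and $h\in H_{\mathcal G'}(S)$. Then $h$ has no $\mathcal G$-child in $\hat S$, since an edge $h\to z$ with $z\in\hat S$ would give $h$ a $\mathcal G'$-child in $S$. Moreover, either $\hat S-h=\widehat{S-h}$, or $z$ has no child in $\hat S-h$ and deleting it leaves $\widehat{S-h}$. Applying Lemma 1(a) once or twice shows that $\widehat{S-h}$ is admissible and that $\sum_{x_h}f'_S=f'_{S-h}$.

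Finally, $\widehat{V-z}$ equals $V$ unless $z$ is childless. In both cases it is admissible and $f'_{V-z}=\sum_{x_z}P$. Induction along Definition 1 for $\mathcal G'$ now gives the admissibility claim and (1). Each $f'_I$ is nonnegative and depends only on the nodes of $(\hat I\cup Pa_{\mathcal G}(\hat I))-z$, which lie in $I\cup Pa_{\mathcal G'}(I)$. □

**Lemma 5** *Given $\mu$ for $\mathcal G$, the tables $\mu'$ for $\mathcal G'$ can be computed in time $O^*(N+B)$, where $B=\sum 2^{|T_{\mathcal G'}(I)|}$ is summed over the $I\in\mathcal I(\mathcal G')$ containing a child of $z$. They have at most $N+B$ entries.*

*Proof:* If $I$ contains no child of $z$, the projection changes neither the edges inside $I$ nor its parents. By Lemma 4, $I$ is then intrinsic in $\mathcal G$, and $\mu'_I=\mu_I$. Otherwise apply Lemma 2 with $R=\hat I$, $F=T_{\mathcal G'}(I)\cup\{z\}$ and $\xi=0$, and sum over $x_z$. □

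**Lemma 6** ***TID** returns $P(y\mid do(a))$ whenever this effect is identifiable.*

*Proof:* By (3) and Lemma 4, after line 2 the required number is $\sum_{x_{V\setminus Y}}f_V(x)$ at $x_Y=y$, in the current graph. Each component $R$ of $\mathcal M(\mathcal G)$ is a union of districts, and $Pa(R)\setminus R\subseteq Y$. The sum is therefore the product over $R$ of $\sum_{x_{R\setminus Y}}f_R(x)$. For inactive $R$ this factor is $f_R(y)$. For active $R$ it equals $p_R$ by Theorem 3. □

### 5.2 Mixed Width

**Definition 5** *The* mixed width *of a plan is*
$$w(\pi,\mathcal T)=\max\Big\{\,b(\pi),\ \max_{\text{bags }\beta\text{ of }\mathcal T}\ \sum_{v\in\beta}\log_2(2N_v+1)\Big\},$$
*where $N_v$ is computed in $\mathcal G_\pi$. The inner maximum is $0$ if there is no active component. The mixed width $w$ of the query is the minimum over plans.*

### 5.3 Complexity Analysis

**Theorem 4** *With plan $(\pi,\mathcal T)$, **TID** computes an identifiable effect $P(y\mid do(a))$ in time*
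$$O^*\big(N+2^{w(\pi,\mathcal T)}\big).$$
*Every ordering $\pi$ of $V\setminus Y$ gives a plan of mixed width $b(\pi)$. Every tree decomposition of the skeleton of width $k$ gives a plan of mixed width at most $(k+1)\log_2(2N+1)$. Thus, for a graph of treewidth $k$,*
$$w\le\min\{\,b,\ (k+1)\log_2(2N+1)\,\}.$$

*Proof:* Write $\omega=w(\pi,\mathcal T)$. Line 1 takes time $O^*(N)$ by Lemma 3. By Lemma 5, every graph arising in line 2 has at most $N+n2^{\omega}$ parameters, and the line takes time $O^*(N+2^\omega)$. By Theorem 1, the same bound holds for line 3.

In line 4, consider first the computation of $\theta$ by Theorem 2. The cost for intrinsic sets of size one is $O^*(1)$ per parameter. Any larger set $C$ costs $O^*(4^{|T(C)|})$ and contains an edge $u\leftrightarrow v$. Some bag contains both $u$ and $v$, so
$$\sum_{C\ni u,v}4^{|T(C)|}\le N_uN_v\le2^{\omega}.$$
Summing over the edges bounds this cost by $O^*(2^\omega)$.

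Now discard the labels of nodes in $Y$ whose values disagree with $y$. Condition (i) for an edge $u\to v$ with $u\in Y$ becomes a condition on $\ell_v$ alone. So $p_R$ is a sum of products of functions on the nodes and edges of $\mathcal M(\mathcal G_\pi)$. Sum-product message passing is valid for signed factors [1]. Each bag has at most $2^\omega$ joint labelings, so it takes time $O^*(2^\omega)$.

If $\pi$ lists all of $V\setminus Y$, no component is active and the mixed width is $b(\pi)$. If $\pi$ is empty, $\mathcal M(\mathcal G)$ is a subgraph of the skeleton. We may then use the given decomposition, restricted to the active nodes and with redundant bags removed. The last bound follows from $N_v\le N$. □

When $\pi$ lists all of $V\setminus Y$, line 2 and Lemma 3 also yield the Möbius parameters of $P(Y\mid do(a))$, which is the output of **EID**. So the bound of [15] is a special case. For any plan, the full distribution of a bounded number of outcomes takes a bounded number of runs.

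**Corollary 2** *On ADMGs of treewidth $k$, any identifiable $P(y\mid do(a))$ can be computed in time $(2N+1)^{O(k+1)}$, with no plan supplied and no bound on $|Y|$ or on district sizes.*

*Proof:* A tree decomposition of width $k$ can be found in time $n^{O(k+1)}$ [2], and $n\le N$. □

### 5.4 A Subexponential Scheme for Sparse Graphs

Theorem 2 is also useful when the treewidth is large. Define the *width* of a table to be the base-two logarithm of its number of entries. Let $e$ be the number of directed edges of $\mathcal G$.

**Theorem 5** *In time polynomial in $N$, one can write $P(x)$ as a sum, over auxiliary variables, of a product of real tables. Each table has width at most $8\lambda$, where $\lambda=\lceil\log_2(N+1)\rceil$, and the widths sum to at most $16n+e$.*

*Proof:* We treat each district $D$ separately. Order it as $v_1,\dots,v_r$ so that each prefix $D_j=\{v_1,\dots,v_j\}$ is $\leftrightarrow$-connected. We generate the terms of (4) by a scan in which every unprocessed node is marked *free*, *blocked*, *head* or *inner*. Initially all nodes are free and the weight is $1$. Step $j$ has two parts.

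1. If $v_j$ is free, either block it, or choose an intrinsic set $C\ni v_j$ consisting of free nodes. In the second case, multiply the weight by $\theta_C(x_{T(C)})$, mark $H(C)$ as head and $C\setminus H(C)$ as inner, and block the remaining free spouses of $C$.
2. Multiply the weight by $x_{v_j}$, $(-1)^{x_{v_j}}$ or $1$, according as $v_j$ is blocked, head or inner. Then discard $v_j$.

The sets chosen in a run are disjoint, and no bidirected edge joins two of them. Conversely, each admissible $S\subseteq D$ arises from exactly one run, in which each district of $S$ is chosen at its first node. So the weights of the runs sum to $f_D(x)$.

Let $S_j$ be the union of the sets chosen up to step $j$. The marking after that step is determined by $D_j\cup S_j$, by $D_j\cup S_j\cup Sp(S_j)$, and by the set of inner nodes. The first two sets are $\leftrightarrow$-connected, and the third is a subset of $T(D)$. By Lemma 1(b) and the bound $2^{|T(D)|}\le N$, at most $N^3$ markings can occur after step $j$. They do not depend on $x$, and can be listed step by step in polynomial time.

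Hence $f_D(x)$ is a product of $r$ transition matrices with at most $N^3$ rows and columns. The $j$th matrix depends only on $x_{v_j}$ and $x_{T(D)}$, and the initial and final markings are unique. Multiply the matrices out in consecutive blocks of $\lambda$, the last possibly shorter. Take the markings between blocks as auxiliary variables.

Each block is a table indexed by at most $\lambda$ nodes of $D$, by $T(D)$, and by at most two markings. Its width is at most $\lambda+\lambda+6\lambda$. If $r\le\lambda$, there is one table, of width at most $r+|T(D)|$. Otherwise there are at most $2r/\lambda$ tables, of total width at most $16r$. To finish, sum over districts, using $\sum_D|T(D)|\le e$. □

Building on the 2026 subexponential satisfiability algorithms of OpenAI and Anthropic, Gaspers [7, Theorem 1] proves the following. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that a sum of products of tables over a commutative ring, with largest width $B$ and total width $L$, can be evaluated with $C_\varepsilon^B2^{\varepsilon L}$ operations after reading the input. Fixing $x_Y=y$ in Theorem 5 and applying this result with $\varepsilon/16$ gives the next corollary. It is our only statement that relies on that preprint.

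**Corollary 3** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that any identifiable $P(y\mid do(a))$ can be computed exactly in time $(2N)^{c_\varepsilon}2^{\varepsilon(n+e)}$.*

### 5.5 Examples

We now show that no elimination order lets **EID** match these bounds.

Fix an ordering $\pi$ of $V\setminus Y$, and let $U_i$ be the set of its first $i$ nodes. A *cluster at time $i$* is a component of the undirected graph on $V$ formed by the bidirected edges of $\mathcal G$ and the directed edges of $\mathcal G$ with source in $U_i$.

**Lemma 7** *If a cluster $K$ at time $i$ meets $U_i$, then $|Pa_{\mathcal G}(K)\setminus U_i|\le b(\pi)$.*

*Proof:* Let $z_j$ be the last node of $U_i$ in $K$. Then $K$ is already a cluster at time $j$, and $U_j\subseteq U_i$. So we may assume $j=i$.

Let $\Delta(v)$ be the set of nodes outside $U_i$ reached from $v$ by a directed path, possibly of length zero, whose other nodes all lie in $U_i$. It is nonempty, because $v$ is an ancestor of $Y$.

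Suppose $u=v$ or $u\leftrightarrow v$. Then any two distinct nodes, one in $\Delta(u)$ and one in $\Delta(v)$, are spouses in $\mathcal G_i$. To see this, join their two paths at the last common node if there is one, and through $u\leftrightarrow v$ otherwise. Also, if $u\to v$ and $u\in U_i$, then $\Delta(v)\subseteq\Delta(u)$. It follows that the sets $\Delta(v)$, $v\in K$, all lie in one district $D$ of $\mathcal G_i$.

The set $\Delta(z_i)$ consists of the $\mathcal G_{i-1}$-children of $z_i$. So $D\in\mathcal I_i$, and $|T_{\mathcal G_i}(D)|\le b(\pi)$. A parent of $v\in K$ that lies outside $U_i$ is a $\mathcal G_i$-parent of $\Delta(v)$, and hence belongs to this tail. □

**Theorem 6** *There are infinite families of identifiable queries with the following properties:*

*(a) $|Y|=1$, treewidth at most $7$, $N=O(n^4)$ and $b=\Omega(\log^2n)$;*

*(b) treewidth $2$, $N=O(n^2)$ and $b\ge n/2-1$;*

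*(c) $|Y|=1$, $O(n)$ edges, $N=O(n^2)$ and $b=\Omega(n)$.*

*Proof:* We take $A=\emptyset$ throughout.

For (b), take a path $g_1\leftrightarrow\cdots\leftrightarrow g_r$, outcomes $y_1\to\cdots\to y_r$, and edges $g_j\to y_j$. The skeleton is a ladder, and $N\le r(r+1)/2+4r$. Once every $g_j$ is removed, $V$ is a single cluster with parents $y_1,\dots,y_{r-1}$ remaining. Lemma 7 gives $b\ge r-1$.

For (a) and (c), let $m\ge1$. Let $J$ be a connected undirected graph on $M$ vertices, with a rooted spanning tree. Construct an ADMG as follows.

- For each vertex $t$ of $J$, create a *hub* $h_t$, a node $g_t$, and the edge $g_t\to h_t$.
- Join the nodes $g_t$ into a bidirected path, in depth-first preorder of the spanning tree.
- Add $h_t\to h_s$ whenever $s$ is the parent of $t$ in the spanning tree.
- For each edge $st$ of $J$, create $m$ *link* nodes, each with children $h_s$ and $h_t$.

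The outcome is the hub of the root. Every node is its ancestor.

Fix an order $\pi$. For a cluster $K$ at time $i$, let $X(K)=\{t:h_t\in K\}$. Let $\partial X$ be the set of edges of $J$ with exactly one end in $X$. We use three facts.

First, if $K$ meets $U_i$, then $m|\partial X(K)|\le b(\pi)$. Indeed, the links of an edge in $\partial X(K)$ are parents of $K$. None of them is in $U_i$, since otherwise both of its children would lie in $K$. So Lemma 7 applies.

Second, if $K$ does not contain the bidirected path, then $|X(K)|\le\max\{1,b(\pi)\}$. Indeed, each $g_t$ with $t\in X(K)$ is then a parent of $K$ outside $U_i$. Lemma 7 applies if $K$ meets $U_i$, and otherwise $K$ is a single node.

Third, a step that removes a hub or some $g_t$ merges at most two clusters. A step that removes a link merges that link, until then a cluster by itself, with at most two clusters.

*Family (c).* Let $m=1$, and let $J$ range over $3$-regular expanders [9]. Thus $|\partial X|\ge c\min\{|X|,M-|X|\}$ for a fixed $c>0$. Then $n=\Theta(M)$ and degrees are bounded, and the bidirected path has $M(M+1)/2$ parameters. So $N=O(n^2)$. At the end one cluster contains every hub. By the third fact, some cluster along the way contains between $M/3$ and $2M/3$ hubs. The first fact gives $b(\pi)\ge cM/3$.

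*Family (a).* Let $J$ be the complete binary tree with $d$ levels, so that $M=2^d-1$, and let $m=d$. Then $n=\Theta(d2^d)$. Each hub has at most $3d+3$ parents, so $N=O(2^{4d})=O(n^4)$.

Write $t^*$ for the last vertex, in preorder, of the subtree rooted at $t$. To each internal vertex $t$, with children $l$ and $r$, assign the bag
$$\{h_t,h_l,h_r,g_t,g_l,g_{l^*},g_r,g_{r^*}\}.$$
Connect these bags as in $J$. For each link, attach a bag consisting of the link and its two children. This is a tree decomposition of width at most $7$.

Suppose that $d\ge10$ and $b(\pi)\le d^2/10$. Let $X_i=X(K)$ for the cluster $K$ containing the bidirected path at time $i$. The sets $X_i$ increase from $\emptyset$ to all of $J$. By the second and third facts, each step adds at most $d^2/10$ vertices. By the first, $|\partial X_i|\le s:=\lfloor d/10\rfloor$.

The indicator of any set $X$ of tree vertices is a constant, $0$ or $1$, plus a signed sum of indicators of subtrees, one for each edge of $\partial X$. So $|X_i|$ is $0$ or $M$, plus at most $s$ terms of the form $\pm(2^j-1)$ with $1\le j\le d$. Counting multisets of such terms, the number of possible values of $|X_i|$ is at most
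$$2\binom{2d+s}{s}\le2\,(21\exp(1))^{d/10}\le2^{0.6d+1}.$$
Therefore $2^d-1\le2^{0.6d+1}d^2/10$, which fails for large $d$. Hence $b>d^2/10$ for all large $d$. □

In families (a) and (b), Theorem 4 gives $w=O(\log n)$. The running times compare as follows.

| Family | **EID**, best order | This paper |
|---|---|---|
| (a) | $n^{\Omega(\log n)}$ | $n^{O(1)}$ (Corollary 2) |
| (b) | $2^{\Omega(n)}$ | $n^{O(1)}$ (Corollary 2) |
| (c) | $2^{\Omega(n)}$ | $O(2^{\varepsilon n})$ for every $\varepsilon>0$ (Corollary 3) |

In (a) and (c), both methods return a single number. In (b), the representation returned by **EID** is itself exponentially large, and we compute any requested probability without forming it. Each family has a district with $\Omega(n/\log n)$ nodes, so tabulating the district factors would not give polynomial time either.

## 6 Discussion

We have lowered the exponent in the complexity of computing causal effects from the binary width to the mixed width. The bound of [15] is always retained, and bounded treewidth now suffices for polynomial time. No assumption is made about the state spaces of the latent variables. For likelihood evaluation, sampling and additive approximation, no width enters at all: as in a Bayesian network, the cost is linear in the model dimension up to a polynomial in $n$.

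Among minor-closed restrictions on the skeleton, bounded treewidth is the limit of exact tractability, for a standard reason. A minor-closed class of unbounded treewidth contains all planar graphs [13]. A Boolean circuit of fan-in two can be made planar by replacing each crossing with three exclusive-or gates. With fair coins as inputs it is a DAG model with $N\le4n$, and the distribution of its output counts satisfying assignments. Exact inference on such a class is therefore #P-hard.

Our results concern binary variables and exact arithmetic. The weights in Theorem 3 are signed, and we have not analyzed rounding error. We also do not know how to find a plan of nearly minimum mixed width on an arbitrary graph. Theorem 4 takes a plan as input, just as the bound of [15] takes an elimination order.
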